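\documentclass[journal,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\SO}{\ensuremath{\mathrm{SO}(3)}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\img}{\mathrm{i}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\eqn}[1]{Eqn.~(\ref{#1})}

\begin{document}

\title{A short proof of the equiangular sampling theorem on the
  rotation group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the sampling theorem of McEwen,
  B\"uttner, Leistedt, Peiris and Wiaux on the rotation group \SO.
  The theorem recovers a signal with harmonic band-limit $L$ and
  directional band-limits $M,N\le L$ from $\sim 4LMN$ equiangular
  samples. We use a Newton basis in the polar angle, which is
  triangular with respect to both the samples and the Wigner
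  coefficients. The forward Wigner transform then reduces to a
  discrete Fourier transform and two triangular steps, and no
  integral is evaluated. The forward and inverse transforms take
  $\order(MNL^2)$ operations, within the original bound of
  $\order(NL^3)$. The argument also applies to non-uniform polar
  angles and, on a different set of points, attains the minimum
  number of samples, which is $L(4L^2-1)/3$ when $L=M=N$. All results
  are in exact arithmetic; numerical stability is not claimed.
\end{abstract}

%======================================================================
\section{Introduction}

\IEEEPARstart{A}{sampling} theorem identifies points at which a
band-limited signal can be measured without loss. The Euclidean
prototype is due to Shannon \cite{shannon}, and it owes much of its
influence to the fast Fourier transform (FFT) \cite{cooley}.
Directional data call for counterparts on curved domains. Signals on
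the sphere are common in cosmology, geophysics and imaging, and
analysing such a signal with a directional wavelet produces a function
on the rotation group \SO\ \cite{wiaux}.

On the sphere, Driscoll \& Healy \cite{dh} recovered a signal of
band-limit $L$ from $\sim 4L^2$ equiangular samples. McEwen \& Wiaux
\cite{mw} halved this number by extending the signal to a torus (see
also \cite{hw}). A second line of work treats sampling as
interpolation on parallel circles \cite{xu,zucastell}. Khalid, Kennedy
\& McEwen \cite{kkm} used $L^2$ samples, solving a linear system at
each azimuthal order and subtracting the result from the smaller
circles. Khalid \cite{khalid} recently proved exactness on $L^2$
samples and lowered the cost to $\order(L^3)$. He interpolates each
order in a weighted Lagrange basis, and then integrates by
Gauss-Legendre quadrature or by the algorithm of \cite{mw}.

On the rotation group, Kostelec \& Rockmore \cite{kr} used $\sim 8L^3$
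samples. McEwen \emph{et al.}\ \cite{so3} proved that $\sim 4L^3$
equiangular samples suffice, with Wigner transforms of complexity
$\order(NL^3)$ for directional band-limit $N$. Their proof expands the
Wigner $d$-functions in Fourier series, continues the signal to the
three-torus, and integrates over the polar angle by a convolution with
explicit weights. Gauss-Legendre nodes give the same asymptotic number
of samples on a different grid \cite{gl}. Hielscher \& W\"unsche
\cite{dfs} have since interpreted the passage to the torus as a double
Fourier sphere method. In each of these approaches a Wigner
coefficient is found by evaluating the integral that defines it.

In this article we prove the theorem of \cite{so3} without an
integration stage. Multiplying the lowest Wigner $d$-function by
$\cos\beta-\cos\beta_j$ creates a zero at the sample angle $\beta_j$
and raises the harmonic degree by one. Repeating this gives a basis
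that is triangular in both domains, from which uniqueness, the
reconstruction formula and its cost all follow. The device is Newton
interpolation. Its use with a three-term recurrence is well known in
numerical linear algebra \cite{bp,higham88,gonnet}, and the closest
treatment of a sampling theorem by interpolation is \cite{khalid}. Our
contribution is to apply it to the Wigner functions, where it takes the
place of the torus construction and of the quadrature.

Sec.~\ref{sec:harmonic} collects the two properties of the
$d$-functions that we need, and Sec.~\ref{sec:sampling} proves the
sampling theorem. Sec.~\ref{sec:quadrature} recovers the quadrature
rule of \cite{so3}, on which nothing else depends.
Sec.~\ref{sec:fast} counts operations, Sec.~\ref{sec:evaluation}
compares the proofs, and Sec.~\ref{sec:conclusions} concludes.

%======================================================================
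\section{Harmonic Analysis on the Rotation Group}
\label{sec:harmonic}

We keep the conventions of \cite{so3}. A rotation has $zyz$ Euler
angles $(\alpha,\beta,\gamma)$ with $0\le\beta\le\pi$, and the
invariant measure is
$\mathrm{d}\varrho=\sin\beta\dx\alpha\dx\beta\dx\gamma$. The Wigner
functions are
$D^\ell_{mn}=\e^{-\img m\alpha}\,d^\ell_{mn}(\beta)\,\e^{-\img n\gamma}$,
where $|m|,|n|\le\ell$ and $d^\ell_{mn}$ is real. A signal $f$ has
Wigner coefficients $f^\ell_{mn}=\int f\,D^\ell_{mn}\dx\varrho$ and
expansion
\begin{equation}
  \label{eqn:expansion}
  f=\sum_{\ell,m,n}\frac{2\ell+1}{8\pi^2}\,f^\ell_{mn}\,D^{\ell*}_{mn}.
\end{equation}

Fix $(m,n)$, and write $d^\ell=d^\ell_{mn}$ and $k=\max(|m|,|n|)$. The
$d$-functions are generated by two textbook formulae
\cite[Ch.~4]{vmk}. The function of lowest degree is
\begin{equation}
  \label{eqn:seed}
  d^k(\beta)=\epsilon\,\binom{2k}{|m+n|}^{1/2}
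  \sin^{|m-n|}\frac{\beta}{2}\,\cos^{|m+n|}\frac{\beta}{2},
\end{equation}
with $\epsilon=(-1)^{\max(m-n,0)}$. For $\ell\ge k$,
\begin{equation}
  \label{eqn:recurrence}
  \cos\beta\;d^\ell=A_\ell\,d^{\ell+1}+B_\ell\,d^\ell+C_\ell\,d^{\ell-1},
\end{equation}
where
\begin{gather*}
  A_\ell=\frac{\sqrt{((\ell+1)^2-m^2)((\ell+1)^2-n^2)}}
              {(\ell+1)(2\ell+1)},\\
  B_\ell=\frac{mn}{\ell(\ell+1)},\qquad
  C_\ell=\frac{\sqrt{(\ell^2-m^2)(\ell^2-n^2)}}{\ell(2\ell+1)},
\end{gather*}
and $B_0=C_0=0$. We use only the following features of these formulae:
$d^k$ has no zero in $(0,\pi)$, $d^0_{00}=1$, $A_\ell>0$ and $C_k=0$.

%======================================================================
\section{Sampling Theorem}
\label{sec:sampling}

Let $1\le M,N\le L$. We call $f$ \emph{band-limited} if
$f^\ell_{mn}=0$ unless $\ell<L$, $|m|<M$ and $|n|<N$. The grid of
\cite{so3} is
\begin{equation}
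  \label{eqn:grid}
  \alpha_a=\frac{2\pi a}{2M-1},\quad
  \beta_b=\frac{\pi(2b+1)}{2L-1},\quad
  \gamma_g=\frac{2\pi g}{2N-1},
\end{equation}
for $0\le a<2M-1$, $0\le b<L$ and $0\le g<2N-1$. We refer to the
points with a given $b$ as ring $b$. The last ring lies at
$\beta_{L-1}=\pi$, and \cite{so3} retains $2N-1$ of its points, for a
total of $[(L-1)(2M-1)+1](2N-1)$ samples. We need only one point of
that ring.

\begin{theorem}
  \label{thm:main}
  The Wigner coefficients of a band-limited signal are determined by
  its samples on rings $0,\dots,L-2$ together with any one sample on
  ring $L-1$. In exact arithmetic, the coefficients can be computed
  from these samples, and all samples on the grid from the
  coefficients, in $\order(MNL^2)$ operations. The same holds if the
  $\beta_b$ are replaced by any $L$ distinct angles in $[0,\pi]$ of
  which the first $L-1$ lie in $(0,\pi)$.
\end{theorem}

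We construct the transforms here and count their operations in
Sec.~\ref{sec:fast}. Grouping the terms of \eqn{eqn:expansion} by
$(m,n)$ gives
\begin{align}
  \label{eqn:separate}
  f(\alpha,\beta,\gamma)
  &=\sum_{|m|<M}\sum_{|n|<N}F_{mn}(\beta)\,
    \e^{\img(m\alpha+n\gamma)},\\
  \label{eqn:profile}
  F_{mn}(\beta)
  &=\sum_{\ell=k}^{L-1}\frac{2\ell+1}{8\pi^2}\,
    f^\ell_{mn}\,d^\ell_{mn}(\beta).
\end{align}
On a fully sampled ring, the discrete Fourier transform inverts
\eqn{eqn:separate}:
\begin{equation}
  \label{eqn:dft}
  F_{mn}(\beta_b)=\sum_{a,g}
  \frac{f(\alpha_a,\beta_b,\gamma_g)\,
        \e^{-\img(m\alpha_a+n\gamma_g)}}{(2M-1)(2N-1)}.
\end{equation}
It remains to invert \eqn{eqn:profile}, which has $L-k$ unknowns.

\begin{lemma}
  \label{lem:newton}
  For angles as in Theorem~\ref{thm:main}, the $L-k$ values
  $F_{mn}(\beta_0),\dots,F_{mn}(\beta_{L-k-1})$ determine
  $f^k_{mn},\dots,f^{L-1}_{mn}$, through
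  Eqns.~(\ref{eqn:basis})--(\ref{eqn:coefficients}) below.
\end{lemma}

\begin{IEEEproof}
  Define $h_0,\dots,h_{L-k-1}$ by
  \begin{equation}
    \label{eqn:basis}
    h_0=d^k,\qquad h_{j+1}=(\cos\beta-\cos\beta_j)\,h_j.
  \end{equation}

  \emph{The $h_j$ are triangular in harmonic space.} By
  \eqn{eqn:recurrence}, $h_j=\sum_{\ell=k}^{k+j}u^\ell_j\,d^\ell$,
  where $u^k_0=1$ and
  \begin{equation}
    \label{eqn:u}
    u^\ell_{j+1}=A_{\ell-1}u^{\ell-1}_j
      +(B_\ell-\cos\beta_j)\,u^\ell_j+C_{\ell+1}u^{\ell+1}_j,
  \end{equation}
  with out-of-range terms omitted. The leading coefficient
  $u^{k+j}_j=A_k\cdots A_{k+j-1}$ is non-zero. Hence the $h_j$ span
  the same space as $d^k,\dots,d^{L-1}$, and $F_{mn}=\sum_j t_jh_j$
  for some numbers $t_j$.

  \emph{The $h_j$ are triangular on the samples.} By \eqn{eqn:basis},
  $h_j(\beta_b)=0$ for $j>b$. Also $h_b(\beta_b)\ne0$ for $b<L-k$.
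  Indeed, the cosines are distinct, and $d^k(\beta_b)\ne0$ because
  either $k=0$, or $b\le L-2$ and $0<\beta_b<\pi$. Evaluating
  $F_{mn}=\sum_j t_jh_j$ at $\beta_0,\dots,\beta_{L-k-1}$ in turn
  therefore gives
  \begin{equation}
    \label{eqn:substitution}
    t_b=\frac{F_{mn}(\beta_b)-\sum_{j<b}t_j\,h_j(\beta_b)}
             {h_b(\beta_b)}.
  \end{equation}
  Collecting the terms in $d^\ell$, we obtain
  \begin{equation}
    \label{eqn:coefficients}
    f^\ell_{mn}=\frac{8\pi^2}{2\ell+1}
      \sum_{j=\ell-k}^{L-k-1}u^\ell_j\,t_j,
  \end{equation}
  as required.
\end{IEEEproof}

The forward transform is now immediate. Apply \eqn{eqn:dft} on rings
$0,\dots,L-2$. If $(m,n)\ne(0,0)$ then $k\ge1$, so
Lemma~\ref{lem:newton} needs only these rings and determines $F_{mn}$
completely. At the sample on the last ring, the only unknown term of
\eqn{eqn:separate} is then $F_{00}(\beta_{L-1})$, which we find by
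subtraction. Lemma~\ref{lem:newton} now applies to $(0,0)$ as well.

For the inverse transform, generate the values $d^\ell_{mn}(\beta_b)$
from Eqns.~(\ref{eqn:seed}) and (\ref{eqn:recurrence}), and evaluate
\eqn{eqn:profile} followed by \eqn{eqn:separate}. This proves
Theorem~\ref{thm:main} apart from the operation count.

The subtraction on the last ring can be carried out on every ring, as
is done on the sphere in \cite{kkm,khalid}. This closes the gap, noted
in \cite{so3}, between the number of samples and the number of Wigner
coefficients.

\begin{corollary}
  \label{cor:optimal}
  Take polar angles as in Theorem~\ref{thm:main}. On ring $b$, replace
  $M$ and $N$ in \eqn{eqn:grid} by $M_b=\min(M,L-b)$ and
  $N_b=\min(N,L-b)$. The resulting samples determine every
  band-limited signal, with forward and inverse transforms of
  $\order(MNL^2)$ operations in exact arithmetic. No smaller set of
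  points determines every band-limited signal. For $L=M=N$ there are
  $L(4L^2-1)/3$ samples.
\end{corollary}

\begin{IEEEproof}
  We find all values $F_{mn}(\beta_b)$ by induction on $b$. If
  $k\ge L-b$, then $F_{mn}$ is already determined by the earlier
  rings, by Lemma~\ref{lem:newton}. Subtract these terms of
  \eqn{eqn:separate} from the samples on ring $b$. The remaining terms
  have $|m|<M_b$ and $|n|<N_b$, so \eqn{eqn:dft} with $M_b,N_b$ in
  place of $M,N$ recovers them. Lemma~\ref{lem:newton} thus yields all
  coefficients. The cost is given in Sec.~\ref{sec:fast}.

  Ring $b$ has $(2M_b-1)(2N_b-1)$ points, which is the number of
  coefficients of degree $L-1-b$. The number of samples therefore
  equals the dimension of the space of band-limited signals, and on
  any smaller set some non-zero signal vanishes. For $L=M=N$ the
  dimension is $\sum_{\ell<L}(2\ell+1)^2=L(4L^2-1)/3$.
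\end{IEEEproof}

%======================================================================
\section{Exact Quadrature}
\label{sec:quadrature}

For completeness we derive the quadrature rule of \cite{so3}, with its
weights written in real form. Let $f$ be band-limited and let the
$\beta_b$ be the equiangular nodes of \eqn{eqn:grid}. Then
\begin{equation}
  \label{eqn:quadrature}
  \int f\dx\varrho=\sum_{a=0}^{M-1}\sum_{b=0}^{L-1}\sum_{g=0}^{N-1}
  q_b\,f\Bigl(\frac{2\pi a}{M},\beta_b,\frac{2\pi g}{N}\Bigr),
\end{equation}
where
\begin{equation}
  \label{eqn:weights}
  q_b=\frac{4\pi^2}{MN}\,\frac{2-\delta_{b,L-1}}{2L-1}
  \sum_{\substack{|r|<L\\ r\text{ even}}}\frac{2\cos r\beta_b}{1-r^2}.
\end{equation}

To see this, note from \eqn{eqn:separate} that the average of the
samples over $a$ and $g$ is $F_{00}(\beta_b)$, and that the integral
equals $4\pi^2\int_0^\pi F_{00}\sin\beta\dx\beta$. By
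\eqn{eqn:recurrence}, $F_{00}$ is a polynomial in $\cos\beta$ of degree
less than $L$. So are the functions
\begin{equation*}
  \lambda_b(\beta)=\frac{2-\delta_{b,L-1}}{2L-1}
  \sum_{|r|<L}\cos r\beta_b\,\cos r\beta .
\end{equation*}
At $\beta=\beta_c$ the sum is
$[K(\beta_b-\beta_c)+K(\beta_b+\beta_c)]/2$, where
$K(\theta)=\sum_{|r|<L}\e^{\img r\theta}$. Both arguments are multiples
of $2\pi/(2L-1)$. The first value of $K$ is therefore $2L-1$ if $b=c$,
the second is $2L-1$ if $b=c=L-1$, and otherwise they vanish. Hence
$\lambda_b(\beta_c)=\delta_{bc}$ and
$F_{00}=\sum_bF_{00}(\beta_b)\lambda_b$. Since
$\int_0^\pi\cos r\beta\,\sin\beta\dx\beta$ is $2/(1-r^2)$ for even $r$
and zero for odd $r$, \eqn{eqn:quadrature} follows.

On the last ring, $f(\alpha,\pi,\gamma)=f(0,\pi,\gamma-\alpha)$. The
average over $g$ is the mean over all $\gamma$, so it does not depend
on $a$. One value of $a$ suffices there, and the rule uses
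$[(L-1)M+1]N$ samples, as in \cite{so3}.

%======================================================================
\section{Fast Algorithms}
\label{sec:fast}

We count each arithmetic operation, square root, sine and cosine as one
operation. Nothing is precomputed.

Fix $(m,n)$. Evaluating \eqn{eqn:seed} at the $L$ angles takes
$\order(L^2)$ operations. The tables $h_j(\beta_b)$, $u^\ell_j$ and
$d^\ell(\beta_b)$ each have at most $L^2$ entries, and
Eqns.~(\ref{eqn:basis}), (\ref{eqn:u}) and (\ref{eqn:recurrence}) fill
them at constant cost per entry. Each of
Eqns.~(\ref{eqn:substitution}), (\ref{eqn:coefficients}) and
(\ref{eqn:profile}) is used at most $L$ times and has at most $L$
terms. The cost per pair is thus $\order(L^2)$, and there are fewer
than $4MN$ pairs.

On each ring, summing over one index at a time evaluates
\eqn{eqn:separate} or \eqn{eqn:dft} in $\order(MN(M+N))$ operations,
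even without an FFT. This also covers the subtractions and the smaller
grids of Corollary~\ref{cor:optimal}, where Lemma~\ref{lem:newton} is
again applied once to each pair. Since $M,N\le L$, the total for either
transform is
\begin{equation*}
  \order\bigl(MNL^2+LMN(M+N)\bigr)=\order(MNL^2).
\end{equation*}
This completes the proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:optimal}. The bound is at most $\order(NL^3)$, and
is $\order(L^4)$ for $L=M=N$. For real signals
$F_{-m,-n}=F_{mn}^*$, so only about half of the pairs need be treated.

%======================================================================
\section{Evaluation}
\label{sec:evaluation}

All the proofs discussed here start from a discrete Fourier transform
on each ring, and all need a recursion to generate the polar functions.
They differ in what they need beyond this. The proof in \cite{so3} uses
the Fourier series of the $d$-functions \cite{risbo}, their reflection
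symmetry, a Fourier transform of the periodic extension, and a
convolution with the Fourier integrals of $\sin\beta$. Its complexity
bound is drawn from the spin transforms of \cite{mw}. The argument of
\cite{khalid}, if carried from the sphere to \SO, would use Lagrange
interpolation followed by either that machinery or the Gauss-Legendre
theorem on a second grid. Lemma~\ref{lem:newton} uses only the
recursion itself. It does not involve the spacing of the polar angles
or the orthogonality of the $d$-functions.

The case $L=M=N=2$ can be checked by hand. There are nine samples at
$\beta_0=\pi/3$ and one at $\beta_1=\pi$, for ten coefficients. The
eight pairs with $k=1$ give
$f^1_{mn}=8\pi^2F_{mn}(\pi/3)/[3d^1_{mn}(\pi/3)]$. For $(0,0)$ we have
$h_0=d^0$ and $h_1=d^1-d^0/2$, so $t_0=F_{00}(\pi/3)$ and
$t_1=\frac23[F_{00}(\pi/3)-F_{00}(\pi)]$. Hence
\begin{equation*}
  f^0_{00}=8\pi^2\Bigl(t_0-\frac{t_1}{2}\Bigr)
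  =\frac{8\pi^2}{3}\bigl[2F_{00}(\pi/3)+F_{00}(\pi)\bigr],
\end{equation*}
which agrees with \eqn{eqn:quadrature}.

In exact arithmetic our forward transform and that of \cite{so3} agree
on every band-limited signal. Their floating-point behaviour is a
separate matter, and we have run no numerical experiments. With the
angles in increasing order, the divisors in \eqn{eqn:substitution} can
be very small: for $(m,n)=(L-1,0)$ the divisor has modulus at most
$\sin^{L-1}\beta_0$. In Theorem~\ref{thm:main} the fully sampled rings
may be reordered separately for each pair. Choosing $\beta_j$ to
maximise $|h_j|$ among the unused ones is the pivoting strategy
familiar from Vandermonde-like systems \cite{higham90}, but we prove no
rounding-error bound for it. For computation at large $L$, the
algorithm of \cite{so3}, whose accuracy was demonstrated empirically,
should be preferred.

%======================================================================
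\section{Conclusions}
\label{sec:conclusions}

The equiangular sampling theorem on \SO\ follows from a discrete
Fourier transform on each ring and one triangular basis in the polar
angle. In exact arithmetic, this argument gives the grid of \cite{so3}
explicit forward and inverse transforms of complexity $\order(MNL^2)$.
It allows any distinct polar angles, provided that only the last may be
a pole. With fewer points on successive rings, it gives a sampling
theorem with as many samples as Wigner coefficients. We leave open how
the rings should be placed to make that minimal scheme well
conditioned.

%======================================================================
\end{document}
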